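# Counting the False Solutions of Structure from Motion at and near Pure Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a camera only rotates, the general structure-from-motion algorithm still returns a translation. We ask how many different answers it could return, that is, how many nondegenerate local minima its residual has. We treat the first-order residual (small motion and small noise, no sign constraint on depths) for $N$ features placed uniformly at random in a convex image, with isotropic Gaussian noise. For a pure rotation, we prove that the number is $(\kappa+o(1))N\log\log N/\log N$, in mean and in probability, with an explicit constant $\kappa$. For a translation with its epipole inside the image and a nonsingular information matrix, we prove that false minima surround the true epipole with an inverse-square mean density over a polynomial range of distances. Their expected number is then at least of order $\log N$ at every fixed signal-to-noise ratio.

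**Keywords:** structure from motion, degeneracy, local minima, Kac–Rice formula, geometric AIC

## 1. Introduction

### 1.1. Degeneracy and False Solutions

Before reconstructing a scene from two images, one must know whether the camera has translated at all. Kanatani (1998) decides this with the geometric AIC, which compares the residual of a rotation model with that of the general epipolar model. The general model must therefore be fitted even to data for which it is degenerate. He observes that the fit then yields a solution which cannot be trusted. We ask *how many such solutions there are*. Two examples show where they come from.

*Example 1.* Fix the rotation and move the epipole around one feature. The residual of this feature depends only on the direction from it to the epipole, and vanishes along the line of the observed displacement. Its graph is a valley that narrows toward the feature. Its Hessian is never positive definite.

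*Example 2.* The valleys of two neighboring features cross and form a pit. The other features tilt this pit, and it remains a local minimum only if its walls are steeper than the tilt. The closer the two features are, the steeper the walls.

We show that such pairs account for the leading term of the count. Under a pure rotation, each doubling of their separation contributes order $N/\log N$ minima, and order $\log\log N$ doublings contribute.

### 1.2. Describing Minima vs. Counting Them

Local minima of this residual have long been known. Soatto and Brockett (1998) classified extrema associated with perceptual ambiguities, and Ma et al. (2001) compared objective functions and their sensitivity to noise. Oliensis (2005) explained the complicated shape of the error for epipoles near the field of view. Vedaldi et al. (2007) studied the singularities at the features, which cause local minima in forward motion, and removed them by bounding the depths. Thus the role of these singularities is not our observation. To our knowledge, however, no growth law for the number of minima is known.

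Existing counts concern other objects, such as the critical points of triangulation (Draisma et al. 2016) and the real solutions for five correspondences (Breiding et al. 2022). For smooth losses, a nondegenerate population minimum has exactly one empirical minimum near it in large samples (Mei et al. 2018). Theorem 2 shows that the expected count for the epipolar residual diverges instead.

The closest mathematical result is that of Holden et al. (2021): the logarithmic potential of $N$ random points on a sphere has $\Theta(N/\log N)$ local maxima on average. We borrow their picture of nearby points competing with a force of size $\sqrt{\log N}$ from distant ones. Here the pairs produce a different order of growth, and we also obtain the leading constant and a law of large numbers.

## 2. The Residual of the General Model

### 2.1. Definition

Let the image $D\subset\mathbb R^2$ be compact and convex, with area $|D|>0$. For $x\in D$, write $X=(x,1)$. The flow $B(x)\omega$ caused by a rotation $\omega\in\mathbb R^3$ consists of the first two components of $\omega\times X-(\omega\times X)_3X$.

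Suppose that both images have isotropic Gaussian noise of level $\epsilon$ and that the motion is $O(\epsilon)$. The observed displacement of feature $\alpha$ is then $\sqrt2\,\epsilon y_\alpha+O(\epsilon^2)$, where

$$y_\alpha=B_\alpha\bar\omega+s\lambda_\alpha(x_\alpha-z_0)+e_\alpha,\qquad B_\alpha=B(x_\alpha).\tag{1}$$

Here $z_0$ is the true epipole, $\lambda_\alpha$ is proportional to inverse depth, and $s\in[0,1]$ measures the translation relative to the noise. A pure rotation has $s=0$.

We assume that the pairs $(x_\alpha,\lambda_\alpha)$ are independent samples from a fixed law, with $x_\alpha$ uniform in $D$ and $\lambda_\alpha$ bounded. The bound is arbitrary, so every fixed signal-to-noise ratio is allowed. The $e_\alpha$ are standard Gaussian vectors, independent of each other and of these pairs.

For a candidate translation $h\in\mathbb{RP}^2$ different from the $X_\alpha$, let $n_\alpha$ be a unit normal to $h_3x_\alpha-(h_1,h_2)$. Define

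$$Q(h,\omega)=\frac12\sum_{\alpha=1}^N\langle n_\alpha,y_\alpha-B_\alpha\omega\rangle^2,\qquad F(h)=\min_\omega Q(h,\omega).\tag{2}$$

This is the least-squares error after elimination of the depths. Shifting $\omega$, we may take $\bar\omega=0$. We identify $h=(z,1)$ with the epipole $z$.

By a *minimum* we mean a critical point of $Q$ with positive definite Hessian. Let $\mathcal N(Z)$ be the number of minima with $h\in Z$, and let $\mathcal N$ be their total number.

PROBLEM 1 *Determine how $\mathcal N$ grows with $N$.*

*Remark 1.* Take the residual in eq. (51) of Kanatani (1998), with normalized covariances $\mathrm{diag}(1,1,0)$, and put $R=\exp(-\sqrt2\,\epsilon[\omega]_\times)$. After division by $\epsilon^2$, it extends smoothly to $\epsilon=0$ away from the features, with value $2Q$. By the implicit function theorem, it has at least $\mathcal N$ local minima for all sufficiently small $\epsilon$, depending on the sample.

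### 2.2. Number of Minima

For a positively oriented orthonormal frame $(t,n)$ and numbers $a,b$, put

$$A=(b^2-a^2)nn^\top+ab(tn^\top+nt^\top).\tag{3}$$

Call $A$ *standard* if $a,b$ are standard Gaussian, the frame is uniform, and all three are independent. Write $\det^+H=\det H$ for positive definite $H$, and $\det^+H=0$ otherwise. This function is continuous and increasing in the semidefinite order. For independent standard $A_1,A_2$, define

$$\kappa=\int_0^1E\,{\det}^+(A_1/q+A_2)\,dq.\tag{4}$$

We show in Section 3 that $0<\kappa<\infty$.

THEOREM 1 *Under the assumptions of Section 2.1, let $s=0$. As $N\to\infty$,*

$$\frac{\log N}{N\log\log N}\,\mathcal N\longrightarrow\kappa\tag{5}$$

*in $L^1$, and hence in probability. For every fixed disc $Z$, the same holds for $\mathcal N(Z)$, with limit $\kappa|Z\cap D|/|D|$.*

Thus the false epipoles spread uniformly over the image, and a vanishing fraction lie outside it.

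For $s>0$, put $u_\alpha=B_\alpha^\top n_\alpha$ and define, at $z=z_0$,

$$\Lambda=E[\lambda^2nn^\top]-E[\lambda nu^\top]\,E[uu^\top]^{-1}E[\lambda un^\top].\tag{6}$$

To leading order, $Ns^2\Lambda$ is the information matrix of the epipole. It is positive definite if, for example, $\lambda$ is nonconstant and independent of $x$.

THEOREM 2 *Under the assumptions of Section 2.1, let $z_0$ be interior to $D$ and let $\Lambda$ be positive definite. Fix $\gamma\in(0,1/4)$. Uniformly over $s\in(0,1]$ and Borel sets $Z$ contained in the annulus*

$$s^{-2}N^{-1/2+\gamma}\le|z-z_0|\le N^{-\gamma},\tag{7}$$

*we have*

$$E\mathcal N(Z)=\frac{\pi\kappa+o(1)}{|D|^2s^4}\int_Z\frac{dz}{|\Lambda(z-z_0)|^2}+O(N^{-1}).\tag{8}$$

*Consequently, for fixed $s>0$ and every fixed neighborhood $V$ of $z_0$,*

$$\liminf_{N\to\infty}\frac{E\mathcal N(V)}{\log N}\ge\frac{\pi^2\kappa}{|D|^2s^4\det\Lambda}.\tag{9}$$

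Within (7), every doubling of the distance from the truth adds asymptotically the same expected number of minima, and halving the translation multiplies this number by sixteen. For $s=N^{-1/4+3\gamma}$ with $\gamma<1/12$, the annulus already contains order $N^{1-12\gamma}\log N$ minima on average.

Section 3 contains preliminaries. We prove Theorem 2 in Section 4 and Theorem 1 in Section 5.

## 3. Geometry of the Residual

### 3.1. Derivatives

Put $\nu=N/|D|$ and $\zeta=\sqrt\nu\,z$. In these *scaled* coordinates the features have unit density. All derivatives are taken with respect to $\zeta$. Unless stated otherwise, $\mathrm{dist}(z,D)\le1$.

Let $r_\alpha=\sqrt\nu\,|x_\alpha-z|$. Let $t_\alpha$ be the direction of $x_\alpha-z$, with angle $\theta_\alpha$, and orient $(t_\alpha,n_\alpha)$ positively. Put

$$\xi_\alpha=\langle n_\alpha,y_\alpha\rangle,\quad\eta_\alpha=\langle t_\alpha,y_\alpha\rangle,\quad v_\alpha=B_\alpha^\top t_\alpha,\quad M=\sum u_\alpha u_\alpha^\top.$$

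The optimal rotation and the components of the remaining displacement are

$$\hat\omega=M^{-1}\sum\xi_\alpha u_\alpha,\qquad a_\alpha=\xi_\alpha-\langle u_\alpha,\hat\omega\rangle,\qquad b_\alpha=\eta_\alpha-\langle v_\alpha,\hat\omega\rangle.$$

Let $A_\alpha$ be the corresponding matrix (3), and let $g_\alpha=a_\alpha b_\alpha n_\alpha/r_\alpha$.

PROPOSITION 1 *The eigenvalues of $A_\alpha$ are $b_\alpha^2$ and $-a_\alpha^2$. Where $M$ is invertible,*

$$\nabla F=\sum g_\alpha,\qquad H:=\nabla^2F=\sum\frac{A_\alpha}{r_\alpha^2}-UM^{-1}U^\top,\tag{10}$$

*with $U=\sum r_\alpha^{-1}n_\alpha(b_\alpha u_\alpha+a_\alpha v_\alpha)^\top$.*

**Proof:** The matrix (3) has trace $b^2-a^2$ and determinant $-a^2b^2$. At fixed $\omega$, we have $\nabla a=-b\nabla\theta$ and $\nabla b=a\nabla\theta$. Hence $a^2/2$ has gradient and Hessian

$$-ab\nabla\theta,\qquad(b^2-a^2)\nabla\theta\nabla\theta^\top-ab\nabla^2\theta.\tag{11}$$

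Substitute $\nabla\theta=-n/r$ and $\nabla^2\theta=-(tn^\top+nt^\top)/r^2$. The remaining blocks of the Hessian of $Q$ are $-U$ and $M$, and $H$ is the Schur complement. □

In particular, the minima of $Q$ correspond to the points where $M$ is invertible, $\nabla F=0$ and $H\succ0$.

### 3.2. Pairs of Features

Let $q$ be uniform in $(0,1)$ and independent of the standard matrices $A_1,A_2$. For symmetric $Y$, put

$$W(Y)={\det}^+(A_1/q+A_2+Y),\qquad\Phi(Y)=EW(Y).$$

Thus $\kappa=\Phi(0)$. Matrix norms are operator norms, and $c,C$ denote positive constants that may change from line to line.

PROPOSITION 2 *We have $\|W(Y)\|_{L^{4/3}}\le C(1+|Y|^2)$. The function $\Phi$ is continuous, and $0<\kappa<\infty$.*

**Proof:** With $T=|A_2+Y|$, monotonicity and Proposition 1 give

$$W(Y)\le(b_1^2/q+T)\,T\,\mathbf 1\{a_1^2<qT\}.$$

Given $q,T,b_1$, the last event has probability at most $\min(1,\sqrt{qT})$. Therefore

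$$EW(Y)^{4/3}\le CE[q^{-5/6}T^{11/6}+T^{8/3}].$$

This proves the bound, and continuity follows by uniform integrability. Finally, $W(0)>0$ when the positive eigenvectors of $A_1,A_2$ are nearly orthogonal, $q>1/2$, $|b_i|>1$ and the $|a_i|$ are small. □

Place two features at scaled positions $\zeta_1,\zeta_2$ relative to the epipole, with independent standard Gaussian $a_i,b_i$. For real $\vartheta$, define a measure on gradients by

$$\Pi_\vartheta(\cdot)=\iint_{r_1<r_2}E\Big[{\det}^+\Big(\frac{A_1}{r_1^2}+\frac{A_2+\vartheta I}{r_2^2}\Big)\mathbf 1\{g_1+g_2\in\cdot\}\Big]d\zeta_1d\zeta_2.$$

PROPOSITION 3

$$\Pi_\vartheta(dg)=\pi\Phi(\vartheta I)\,\frac{dg}{|g|^2}.\tag{12}$$

**Proof:** Put $r_2=r$ and $r_1^2=qr^2$. Lebesgue measure becomes $2\pi^2r^3\,dr\,dq$ times the uniform law of the two angles. The determinant is $r^{-4}W(\vartheta I)$, and the gradient is $S/r$, where

$$S=a_1b_1n_1/\sqrt q+a_2b_2n_2.$$

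Integrating first in $r$ shows that the annulus $p<|g|<p'$ has mass $2\pi^2\Phi(\vartheta I)\log(p'/p)$. Rotation invariance gives (12). □

*Remark 2.* The constant is an elementary triple integral. Put $P=\cos\psi_1\cos\psi_2-\cos\varphi$ and $P_0=\sin\psi_1\sin\psi_2$. Then

$$\kappa=\frac1{\pi^3}\int_{[0,\pi]^3\cap\{P>P_0\}}\Big(P\,\mathrm{arcosh}\frac P{P_0}-\sqrt{P^2-P_0^2}\Big)\,d\psi_1d\psi_2d\varphi.$$

Indeed, by symmetry (4) is half the integral over $0<q<\infty$. Write $A_i=\frac12(a_i^2+b_i^2)(\cos\psi_i\,I+R_i)$, with $R_i$ a uniform reflection. The two scalar factors have mean one and come out on rescaling $q$. Positive and negative definiteness are equally likely, so the substitution $q=e^w\sin\psi_1/\sin\psi_2$ gives $\kappa=\frac12E\int_{\mathbb R}(P-P_0\cosh w)_+dw$, which is the stated integral. A rough numerical evaluation gives $\kappa\approx0.46$. We do not use this value.

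### 3.3. Regular Samples

Put

$$L=e^{\sqrt{\log N}},\qquad\sigma^2=\tfrac\pi2\log N.$$

The symbol $\ell$ denotes a fixed power of $\log N$, which may change from line to line. Thus $\ell=L^{o(1)}$ and $L=N^{o(1)}$.

A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. An event holds *overwhelmingly* if its complement has negligible probability. A feature is *near* $z$ if $r_\alpha<L$, and *far* otherwise. Let $k$ be the number of near features.

LEMMA 1 *For some $c_0>0$, the following event $\mathcal G$ holds overwhelmingly.*

1. *All $|e_\alpha|\le\log N$, and every disc of scaled radius one contains at most $\log^2N$ features.*
2. *$M\succeq c_0NI$ for all $h$.*
3. *For every unit $l\in\mathbb R^3$, at most $N/4$ features have $|\langle l,X_\alpha\rangle|<c_0$. For every $h,\omega$, at most $N/4$ features have $|\langle n_\alpha,y_\alpha-B_\alpha\omega\rangle|<c_0$.*

*Overwhelmingly, $\mathcal G$ also survives every displacement of the $e_\alpha$ by at most $c_0$ each.*

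**Proof:** Item 1 follows from Gaussian and binomial tail bounds, covering $D$ by $O(N)$ discs.

A family of sets defined by a fixed Boolean combination of polynomial inequalities has finite VC dimension (Goldberg and Jerrum 1995). Its empirical frequencies are therefore uniformly within any fixed tolerance of their probabilities, except with exponentially small probability (Vapnik and Chervonenkis 1971).

For unit $h,\omega$, we have

$$|\langle u,\omega\rangle|=\frac{\big|\langle h,\omega\rangle|X|^2-\langle h,X\rangle\langle\omega,X\rangle\big|}{|h_3x-(h_1,h_2)|}.$$

The denominator is bounded above. The polynomials in the numerator, together with the $\langle l,X\rangle$, form a compact family of nonzero polynomials in $x$. Hence each is smaller than a suitable constant in modulus with probability at most $1/8$. Also, $|\langle n,y-B\omega\rangle|<2c_0$ has probability at most $2c_0$. This gives items 2 and 3 with the stated margin. □

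On $\mathcal G$, we have $|\hat\omega|,|a_\alpha|,|b_\alpha|\le\ell$, and

$$k\le\ell L^2,\qquad\sum_{\rm far}r_\alpha^{-1}\le\ell\sqrt N,\qquad\sum_{\rm far}r_\alpha^{-j}\le\ell L^{2-j}\quad(j=2,3,4).\tag{13}$$

Moreover,

$$cI\preceq\Gamma:=\sum_{\rm far}\frac{a_\alpha^2}{r_\alpha^2}n_\alpha n_\alpha^\top\preceq\ell I.\tag{14}$$

For the lower bound, note that $|x_\alpha-z|\langle n_\alpha,w\rangle=\pm\langle X_\alpha,(z,1)\times(w,0)\rangle$. By item 3, for unit $w$ at least $N/2-k$ terms contribute at least $c/\nu$ each to $w^\top\Gamma w$.

## 4. Expected Number of Minima

### 4.1. The Density of Minima

After clearing denominators, Bézout's theorem gives $\mathcal N\le(CN)^5$. The complement of $\mathcal G$ therefore contributes negligibly to $E\mathcal N$.

Fix $z$ and put

$$G=\sum_{\rm near}g_\alpha,\qquad K=\sum_{\rm near}\frac{A_\alpha}{r_\alpha^2},\qquad m=\sum_{\rm far}\frac{a_\alpha n_\alpha}{r_\alpha}\big(s\lambda_\alpha\langle t_\alpha,x_\alpha-z_0\rangle-\langle v_\alpha,\hat\omega\rangle\big).$$

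The quantities $\hat\omega$ and $a_\alpha$ do not involve $\eta$. Given everything except the far $\eta_\alpha$, the gradient $\nabla F$ is thus exactly Gaussian, with mean $G+m$ and covariance $\Gamma$. Conditioning it to vanish amounts to replacing $y$ by the sample $y'$ with

$$\eta'_\alpha=\eta_\alpha-\frac{a_\alpha}{r_\alpha}\langle n_\alpha,\Gamma^{-1}\nabla F\rangle\qquad(\alpha\text{ far}).\tag{15}$$

Let $p_\Gamma$ be the centered Gaussian density with covariance $\Gamma$. The Kac–Rice formula reads

$$E[\mathcal N(Z);\mathcal G]=\nu\int_Z\rho(z)\,dz,\qquad\rho=E\big[\mathbf 1_{\mathcal G}(y')\,{\det}^+H(y')\,p_\Gamma(G+m)\big].\tag{16}$$

To justify it, fix all $(x_\alpha,\lambda_\alpha)$. By (14), $\partial_y\nabla F$ has rank two on $\mathcal G$, so $\{(\zeta,y):\nabla F=0\}$ is a smooth manifold there. Apply the coarea formula to its projections on $y$ and on $\zeta$, as in Blum et al. (1998, Chapter 13). This expresses $\rho$ as the integral of $\mathbf 1_{\mathcal G}\det^+H$ against the Gaussian density of $y$ and the delta function of $\nabla F$. Integrating out the far $\eta_\alpha$ gives (16). We may equally integrate out all the $\eta_\alpha$.

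### 4.2. Reduction to the Near Features

We treat two cases together. In the *rotation case*, $s=0$, and we put $\tau=L^{-1/2}$ and $\delta=0$. In the *translation case*, the hypotheses of Theorem 2 and (7) hold, and we put $\tau=L$ and $\delta=|z-z_0|$. All estimates are uniform in $z$ and $s$.

Order the features so that $r_1\le r_2\le\cdots$, and define

$$\tau_+=\tau,\qquad\tau_-=-\tau-\frac{L^5}{Nr_1^2},\qquad D'=\{z\in D:\mathrm{dist}(z,\partial D)\ge1/L\}.$$

Let $\chi$ indicate that $r_1\ge N^{-20}$ and that all near $|a_\alpha|,|b_\alpha|$ are at most $2\log N$. Write $E^\circ$ for expectation when the near $a_\alpha,b_\alpha$ are replaced by standard Gaussian variables independent of everything else.

LEMMA 2 *There are $m^\circ$ and $\Gamma^\circ$, depending only on the far features, such that $cI\preceq\Gamma^\circ\preceq\ell I$ and*

$$(1-o(1))\rho_--N^{-3}\le\rho\le(1+o(1))\rho_++N^{-3},$$

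*where*

$$\rho_\pm=E^\circ\big[\chi\,{\det}^+(K+\tau_\pm I)\,p_{\Gamma^\circ}(G+m^\circ)\big].\tag{17}$$

*In the rotation case, $m^\circ=o(1)$, and $\Gamma^\circ=\sigma^2(I+o(1))$ if $z\in D'$. In the translation case,*

$$|m^\circ|=(1+o(1))\mu,\qquad\mu:=N\nu^{-1/2}s^2|\Lambda(z-z_0)|\ge cN^\gamma.$$

**Proof:** *Step 1: very small distances.* Each $A_\alpha$ is bounded above by a rank-one matrix of norm $b_\alpha^2$. By (10) and the Cauchy–Binet formula, on $\mathcal G$ we have

$${\det}^+H\le\ell\sum_{\alpha<\beta}(r_\alpha r_\beta)^{-2}.$$

Suppose $r_1<N^{-20}$, and integrate out all the $\eta_\alpha$. The covariance of the gradient is now at least $cI+a_1^2n_1n_1^\top/r_1^2$, so its density is at most $C\min(1,r_1/|a_1|)$.

Given positions satisfying item 2 of Lemma 1, and given the depths, $a_1$ is Gaussian with variance $1-u_1^\top M^{-1}u_1\ge1/2$. The density bound thus has mean at most $Cr_1^{1/2}\le CN^{-5}(r_\alpha r_\beta)^{1/8}$. This part of $\rho$ is at most

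$$\ell N^{-5}E\sum_{\alpha<\beta}(r_\alpha r_\beta)^{-15/8}=O(N^{-4}).$$

For $r_1\ge N^{-20}$, the integrands of (16) and (17) are bounded by a power of $N$. We may therefore insert or remove any overwhelming event. The estimates in Steps 2 and 3 hold overwhelmingly, by (13) and Bernstein's inequality.

*Step 2: the Gaussian factor.* Let $\omega^\circ$ be the rotation fitted to the far features alone. Then

$$|\omega^\circ|\le\ell(N^{-1/2}+s\delta),\qquad\hat\omega-\omega^\circ=M_{\rm far}^{-1}\sum_{\rm near}a_\alpha u_\alpha=O(\ell L^2/N).$$

Define $a_\alpha^\circ,m^\circ,\Gamma^\circ$ by using $\omega^\circ$ in place of $\hat\omega$. This changes $m$ and $\Gamma$ by $O(\ell L^2/\sqrt N)$. Both Gaussian factors are negligible unless $|G+m^\circ|\le\ell$, for a sufficiently high power $\ell$. We restrict to this event, on which their ratio is $1+o(1)$.

We have

$$m^\circ=\frac s{\sqrt\nu}\sum_{\rm far}\lambda_\alpha a_\alpha^\circ n_\alpha+\sum_{\rm far}\frac{a_\alpha^\circ n_\alpha}{r_\alpha}\big(s\lambda_\alpha\langle t_\alpha,z-z_0\rangle-\langle v_\alpha,\omega^\circ\rangle\big).$$

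Substitute $\xi_\alpha=\langle n_\alpha,e_\alpha\rangle+s\lambda_\alpha\langle n_\alpha,z-z_0\rangle$. The empirical averages that appear converge to those in (6), because these are continuous in $z$. The first term is therefore

$$N\nu^{-1/2}s^2(\Lambda+o(1))(z-z_0)+O(s\ell).$$

In the second term, $z-z_0$ and $\omega^\circ$ can be taken outside the sums involving the noise, which are $O(\ell)$. That term is at most $\ell(N^{-1/2}+s\delta)+\ell\sqrt N(N^{-1/2}+s\delta)^2$. This proves both assertions about $m^\circ$.

In the rotation case, $\Gamma^\circ$ differs by $o(1)$ from the integral of $nn^\top/r^2$ over the far part of the scaled image. For $z\in D'$, this integral lies between $\pi\log(\sqrt\nu/L^2)I$ and $\pi\log(C\sqrt\nu/L)I$, as required. On the negligible event where the assertions about $m^\circ,\Gamma^\circ$ fail, redefine them so that they hold.

*Step 3: the Hessian.* Since $|G+m|\le\ell$, we have $|\nabla F|\le\ell$. By (15), $|\eta'_\alpha-\eta_\alpha|\le\ell/r_\alpha=o(1)$, so $y'\in\mathcal G$ by Lemma 1. Passing from $y$ to $y'$ changes $\sum_{\rm far}A_\alpha/r_\alpha^2$ by at most $\ell/L$, and $U$ by at most $\ell$.

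In the translation case, (13) gives

$$\Big|\sum_{\rm far}A_\alpha/r_\alpha^2\Big|\le\ell,\qquad|U|\le\ell\sqrt N+\ell L^2/r_1.$$

In the rotation case, $|\hat\omega|\le\ell/\sqrt N$. With $\hat\omega$ replaced by zero, both far sums have independent centered terms given the positions. Hence

$$\Big|\sum_{\rm far}A_\alpha/r_\alpha^2\Big|\le\ell/L,\qquad|U|\le\ell+\ell L^2/r_1.\tag{18}$$

In either case, (10) gives $K+\tau_-I\preceq H(y')\preceq K+\tau_+I$.

*Step 4: the near residuals.* Condition on all positions and depths and on the far displacements. The vector of near $(a_\alpha,b_\alpha)$ is then Gaussian in dimension $2k$. Overwhelmingly, $k\le\ell L^2$, its covariance is $I+O(k/N)$, and each coordinate of its mean is $O(\ell\delta+L/\sqrt N)$. These errors are polynomially small, while $k=N^{o(1)}$. On the cube specified by $\chi$, its density is therefore $1+o(1)$ times the standard Gaussian density. This gives (17). □

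For $z\in D'$, we have $k=(1+O(L^{-1/2}))\pi L^2$ overwhelmingly. In the next two subsections we condition on such a $k$ and on the far features whenever $z\in D'$. The near features are then independent and uniform in a disc of scaled radius $L$.

### 4.3. Pure Rotation

Define

$$\Delta=\det K\cdot\mathbf 1\{r_1\ge1/\sigma,\ \ 2I\preceq K\preceq\sigma^2I,\ \ |G|\le\sigma/\log\sigma\}.$$

LEMMA 3 *In the rotation case, for $z\in D'$,*

$$E^\circ\big[{\det}^+(K+\tau I)\,e^{-|G|^2/(4\sigma^2)}\big]\le(2\pi^2\kappa+o(1))\log\sigma,\tag{19}$$

$$E^\circ\Delta\ge(2\pi^2\kappa-o(1))\log\sigma.\tag{20}$$

**Proof:** The density of $r_2$ is

$$2k(k-1)L^{-4}r^3(1-r^2/L^2)^{k-2}.$$

It is at most $Cr^3e^{-r^2}$, and equals $(2\pi^2+o(1))r^3$ for $r\le1/\log\sigma$.

Given $r_2=r$, the ratio $q=r_1^2/r^2$ is uniform, and

$${\det}^+(K+\tau I)=r^{-4}W(Y),\qquad Y=r^2\Big(\sum_{j\ge3}A_j/r_j^2+\tau I\Big).$$

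The matrix $Y$ is independent of $q,A_1,A_2$. The remaining features, taken in random order, give independent centered terms, and $E\sum_{j\ge3}r_j^{-p}\le Cr^{2-p}$ for $p=4,8$. Consequently $E|Y|^4\le C(r^2+r^8)$.

By Proposition 2, $\|W(Y)\|_{L^{4/3}}\le C(1+r^4)$, and $EW(Y)\to\kappa$ as $r\to0$, uniformly in $N$. The range $r\ge1/\log\sigma$ thus contributes $O(\log\log\sigma)$ to (19). The range $1/\sigma\le r\le1/\log\sigma$ contributes at most $(2\pi^2\kappa+o(1))\log\sigma$.

For $r<1/\sigma$, integration over $b_2$ gives

$$Ee^{-|G|^2/\sigma^2}\le E\min(1,C\sigma r/|a_2|)\le C(\sigma r)^{1/2}.$$

By Hölder's inequality, this range contributes at most $C\int_0^{1/\sigma}(\sigma r)^{1/8}\,dr/r=O(1)$. This proves (19).

For (20), restrict to $(\log\sigma)^2/\sigma\le r\le1/\log\sigma$. Uniformly in this range, $r^2K-(A_1/q+A_2)\to0$ in probability. Also,

$$E|G-S/r|^2\le C\log(L/r)=O(\sigma).$$

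The conditions on $r_1$ and $G$ and the upper bound on $K$ therefore hold with probability tending to one. Since $r\to0$, it follows that $r^4\Delta-W(0)\to0$ in probability. Fatou's lemma gives $E[r^4\Delta\mid r_2=r]\ge\kappa-o(1)$. Integrating over $r$ proves (20). □

LEMMA 4 *If $s=0$ and $Z$ is a fixed disc or all of $\mathbb{RP}^2$, then*

$$E\mathcal N(Z)\le\Big(\kappa\frac{|Z\cap D|}{|D|}+o(1)\Big)\frac{N\log\log N}{\log N}.$$

**Proof:** For $z\in D'$, Lemma 2 gives

$$p_{\Gamma^\circ}(G+m^\circ)\le\frac{1+o(1)}{2\pi\sigma^2}\,e^{-|G|^2/(4\sigma^2)}.$$

By (19),

$$\rho\le(\pi\kappa+o(1))\frac{\log\sigma}{\sigma^2}=(\kappa+o(1))\frac{\log\log N}{\log N}.$$

It remains to show that all other epipoles contribute $O(\ell N/L)$.

Within distance $1/L$ of $\partial D$, use

$${\det}^+(K+\tau I)\le1+\sum_{\rm near}\frac{b_\alpha^2}{r_\alpha^2}+\sum_{\alpha<\beta\ \rm near}\frac{b_\alpha^2b_\beta^2}{r_\alpha^2r_\beta^2}.$$

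With the cutoff $\chi$, its expectation is at most $\ell$. This strip has scaled area $O(N/L)$.

If $1/L\le\mathrm{dist}(z,D)\le1$, no feature is near. Then $K=0$ and $\rho\le C\tau^2=C/L$.

Cover the rest of $\mathbb{RP}^2$ by finitely many compact charts disjoint from $D$, and scale each by $\sqrt\nu$. There, $|\nabla\theta_\alpha|\le C/\sqrt N$ and $|\nabla^2\theta_\alpha|\le C/N$. Before scaling, the derivative of $\theta_\alpha$ in a direction $w$ is

$$\pm\langle X_\alpha,h\times w\rangle/|h_3x_\alpha-(h_1,h_2)|^2.$$

Item 3 of Lemma 1 therefore gives $\sum a_\alpha^2\nabla\theta_\alpha\nabla\theta_\alpha^\top\succeq cI$. Using (11), formula (16) and Step 3 apply with all features far and with $\sqrt N$ in place of $r_\alpha$ in the bounds. Again $\rho\le C/L$. □

### 4.4. Translation

**Proof of Theorem 2:** We show that $\rho_\pm=(\pi\kappa+o(1))/\mu^2$. At negligible cost, we restrict (17) to $|G+m^\circ|\le L$, so that $|G|\ge\mu/2$.

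*Upper bound.* If $K+\tau I\succ0$, testing on the negative eigenvector of $A_1$ gives

$$a_1^2/r_1^2\le\ell L^2/r_2^2+L\le\ell L^3/r_2^2.$$

Hence $|G|\le\ell L^2/r_2$, which forces $r_2\le L^3/\mu$. Thus a minimum requires a close pair.

Put $G'=\sum_{j\ge3}g_j$, and define $Y$ as in the proof of Lemma 3. We always have $|Y|\le L^3$. If $r_3\ge\mu^{-1/2}$, we have the better bounds

$$|Y|\le\vartheta:=L^9/\mu=o(1),\qquad|G'|\le\ell L^2\sqrt\mu=o(\mu).\tag{21}$$

Sum over the $k(k-1)$ ordered choices of the two nearest features, and integrate over these two with the others fixed. Since $k(k-1)/(\pi L^2)^2=1+o(1)$, Proposition 3 applies. The case $r_3\ge\mu^{-1/2}$ contributes at most

$$(1+o(1))\sup_{G'}\int_{|g+G'+m^\circ|\le L}p_{\Gamma^\circ}(g+G'+m^\circ)\,\Pi_\vartheta(dg)=\frac{\pi\kappa+o(1)}{\mu^2},\tag{22}$$

where the supremum is over $G'$ satisfying (21).

In the remaining case, one of the other $k-2$ features is within $\mu^{-1/2}$, an event of probability $O(1/\mu)$. We use $\Pi_{L^3}$ and $\Phi(L^3I)\le CL^6$. If $|G'+m^\circ|\ge2L$, the integral over the pair is at most $CL^6/|G'+m^\circ|^2$. It is always at most $CL^6\int_{N^{-20}}^Ldr/r$. It is therefore bounded by

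$$L^{10}/(1+|G'+m^\circ|^2).$$

The part with $|G'+m^\circ|\ge\mu/2$ contributes $O(L^{10}\mu^{-3})$.

Otherwise, one of the other features has $|g_j|\ge\mu/(3k)$. For a feature uniform in the near disc, the change of variables $r=|ab|/|g|$ shows that $g_j$ has density at most $1/(\pi L^2|g|^4)$. Summing over $j$ and integrating over $g_j$ first bounds this part by

$$CL^{10}(k/\mu)^4\int_{|w|\le\mu}\frac{dw}{1+|w|^2}=o(\mu^{-2}).$$

*Lower bound.* Fix $T>1$. Require the other $k-2$ features to have $r_j\ge\mu^{-1/2}$ and $|a_j|,|b_j|\le2\log N$. This has probability $1-o(1)$. Require the pair to satisfy

$$q\ge1/T,\qquad|S|\ge1/T,\qquad|a_i|,|b_i|\le T\quad(i=1,2).\tag{23}$$

On $|G+m^\circ|\le L$, both distances of the pair are then comparable to $1/\mu$, with constants depending on $T$. So these two features are the nearest, $\chi=1$, and

$$r_2^2\Big|\sum_{j\ge3}A_j/r_j^2+\tau_-I\Big|\le\vartheta'$$

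for a deterministic $\vartheta'=o(1)$.

The conditions (23) are invariant under scaling and rotation. The proof of Proposition 3 therefore applies under them, with $E[W(-\vartheta'I);(23)]$ in place of $\Phi$. Integrating as in (22) gives

$$\liminf\mu^2\rho_-\ge\pi E[W(0);(23)].$$

Letting $T\to\infty$ gives the lower bound $\pi\kappa$.

Since $\mu^2=O(N)$, the error $N^{-3}$ in Lemma 2 is $o(\mu^{-2})$. Substituting the value of $\mu$ into (16) proves (8). The integral in (8) over $p\le|z-z_0|\le p'$ equals $2\pi\log(p'/p)/\det\Lambda$. Taking the whole annulus (7), and then letting $\gamma\to0$, proves (9). □

## 5. Typical Number of Minima

An expectation could be dominated by rare samples. We now exclude this for $s=0$.

### 5.1. A Smoothed Count

Put $F_0=Q(\cdot,0)$. In this section, $G,K,\Delta$ are formed from $(\xi_\alpha,\eta_\alpha)$ instead of $(a_\alpha,b_\alpha)$. These are exactly standard Gaussian, so (20) applies to $\bar\Delta=E\Delta(z)$. This number is the same for all $z\in D'$.

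Let $\phi$ be a fixed smooth probability density on the unit disc, rescaled to the disc of radius $d=L^{-1/20}$. Let $Z$ be as in Lemma 4, with $|Z\cap D|>0$. Let $Z'$ consist of the points of $Z\cap D'$ at distance at least $1/L$ from $\partial Z$. Define

$$\Theta=\nu\int_{Z'}\Delta(z)\,\phi(\nabla F_0(z))\,dz.$$

LEMMA 5 *The ratio of $\Theta$ to $\nu|Z\cap D|\,\bar\Delta/(2\pi\sigma^2)$ tends to one in probability.*

**Proof:** We use Lindeberg's replacement bound. Replacing independent centered vectors by Gaussian vectors with the same covariances changes the expectation of a function $f$ of their sum by at most $C\|\nabla^3f\|_\infty$ times the sum of their third absolute moments.

Condition on the near features of $z$, discarding the negligible event $k>L^3$. The other terms of $\nabla F_0(z)$ are independent and centered. Their total covariance is $\sigma^2(I+o(1))$, and their third moments sum to $O(1/L)$. The replacement error is $O(d^{-5}/L)$. If $\Delta>0$, then $|G|=o(\sigma)$, so the conditional mean of $\phi(\nabla F_0)$ is $(1+o(1))/(2\pi\sigma^2)$. This gives the asserted asymptotic value for $E\Theta$.

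For $|z-z'|\ge1/L$, condition on the near features of both points. Overwhelmingly, those of either point contribute $o(1)$ to the gradient at the other. The remaining terms have marginal covariances $\sigma^2(I+o(1))$, and their cross-covariance is at most

$$C\int_D\frac{dx}{|x-z||x-z'|}=O(\log L)=o(\sigma^2).$$

Replacement in $\mathbb R^4$ has error $O(d^{-7}/L)$. Hence, when $\Delta(z)\Delta(z')>0$, the product of the two factors $\phi$ has conditional mean $(1+o(1))/(2\pi\sigma^2)^2$.

By Poisson approximation of the binomial law, the two near configurations are within total variation $O(L^4/N)$ of independent Poisson configurations. As $\Delta\le\sigma^4$, this gives $E[\Delta(z)\Delta(z')]=\bar\Delta^2+o(1)$.

Finally, the pairs with $|z-z'|<1/L$ contribute at most $\ell d^{-4}N^2/L^2=o((E\Theta)^2)$ to $E\Theta^2$. Thus $\mathrm{Var}\,\Theta=o((E\Theta)^2)$. □

### 5.2. From Small Gradients to Minima

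**Proof of Theorem 1:** Call $z\in Z'$ *stable* if $r_1\ge1/\sigma$ and $H\succeq I$.

We first show that, on $\mathcal G$, the third derivatives of $F$ are at most $\ell$ within scaled distance $1/(2\sigma)$ of a stable point. Write

$$F=F_0-\tfrac12p^\top M^{-1}p,\qquad p=\sum\xi_\alpha u_\alpha.$$

By item 1 of Lemma 1, $p$ and $M$ are at most $\ell N$ there. Their first derivatives are at most $\ell\sqrt N$. Their second and third derivatives, and the third derivatives of $F_0$, are at most $\ell$. The claim follows from $|M^{-1}|\le C/N$ and the product rule.

Consequently $H\succeq I/2$ on a disc of scaled radius $1/\ell$ about each stable point. If $|\nabla F|\le d$ at its center, this disc contains a minimum within distance $4d=o(1/\ell)$ of the center. By strict convexity, two stable points with the same gradient are at least $1/\ell$ apart, so they give different minima.

For every $|w|\le d$, the number of stable solutions of $\nabla F=w$ is therefore at most $\mathcal N(Z)$. Averaging with $\phi$ and using the area formula, we obtain on $\mathcal G$

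$$\mathcal N(Z)\ge\nu\int_{\rm stable}\det H\;\phi(\nabla F)\,dz.\tag{24}$$

Now fix $z\in Z'$. Expand (10) in $\hat\omega=O(\ell/\sqrt N)$ and use (13), (18) and Gaussian tail bounds. Outside an event of negligible probability, $\Delta(z)>0$ implies

$$|\nabla F-\nabla F_0|\le N^{-1/3},\qquad|H-K|\le L^{-1/2}.$$

Then $z$ is stable, $\det H=(1+o(1))\Delta$, and the two values of $\phi$ differ by $O(d^{-3}N^{-1/3})$. The integrand of $\Theta$ is at most $\ell d^{-2}$, so the exceptional points contribute negligibly in expectation. Thus (24) gives

$$\mathcal N(Z)\ge(1-o(1))\Theta-O_P(N^{3/4}).$$

Let $V_N$ be $\mathcal N(Z)$ divided by $\kappa\nu|Z\cap D|\log\log N/\log N$. Lemma 5 and (20) show that $(1-V_N)_+\to0$ in probability, and hence in mean. Lemma 4 gives $\limsup EV_N\le1$. Therefore

$$E|V_N-1|=E(V_N-1)+2E(1-V_N)_+\longrightarrow0.$$

If $|Z\cap D|=0$, Lemma 4 alone suffices. □

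## 6. Consequence for the Rotation Test

To first order, the normalized residual of the rotation model is $J_R=\min_\omega\sum|y_\alpha-B_\alpha\omega|^2$. The test in eq. (64) of Kanatani (1998) declares a pure rotation if

$$\frac{J_R}{2F(h)}<3+\frac{14}{N-5},\tag{25}$$

where $h$ is the global minimizer. By Theorem 1, a local method has very many other places at which to stop. For large $N$, this does not affect the verdict.

PROPOSITION 4 *If $s=0$, then with probability tending to one, (25) holds simultaneously for all $h$.*

**Proof:** The variable $J_R$ is $\chi^2$ with $2N-3$ degrees of freedom, so $J_R/N\to2$ in probability.

Let $\xi$ be standard Gaussian. Shifting it can only increase the probability that its square exceeds a level $w$. By the uniform convergence used in Lemma 1, the fraction of features with $\langle n_\alpha,y_\alpha-B_\alpha\omega\rangle^2>w$ is at least $P(\xi^2>w)-o_P(1)$, uniformly in $h,\omega,w$. Integrate over $0\le w\le T$, and let $N$ and then $T$ tend to infinity. This gives $\inf_h2F(h)/N\ge1-o_P(1)$. The ratio in (25) is thus at most $2+o_P(1)$. □

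## 7. Concluding Remarks

### 7.1. Summary

For uniform features and isotropic Gaussian noise, a pure rotation gives the first-order epipolar residual $(\kappa+o(1))N\log\log N/\log N$ minima, although the motion has only five parameters. A translation toward an interior point of the image, with nonsingular $\Lambda$, leaves false minima around the true epipole, with inverse-square mean density in the range (7). Both laws come from the scale invariance of the pit formed by two features, which is why they share the constant $\kappa$.

### 7.2. Remaining Issues

Our formulas are asymptotic, and the error bounds in Theorem 1 decay very slowly. We make no claim about their accuracy at practical values of $N$.

For a translating camera, we have not counted the minima outside (7), so (9) is only a lower bound. For the exact residual at positive $\epsilon$, Remark 1 likewise gives only a lower bound. Finite rotations, anisotropic noise and the requirement of positive depth are not covered.

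## References

Blum, L., Cucker, F., Shub, M. and Smale, S. 1998, *Complexity and Real Computation*. Springer: New York.

Breiding, P., Fairchild, S., Santarsiero, P. and Shehu, E. 2022, Average degree of the essential variety. arXiv:2212.01596.

Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B. and Thomas, R. R. 2016, The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.* 16: 99–149.

Goldberg, P. W. and Jerrum, M. R. 1995, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18: 131–148.

Holden, N., Peres, Y. and Zhai, A. 2021, Gravitational allocation for uniform points on the sphere. *Ann. Probab.* 49(1). arXiv:1704.08238.

Kanatani, K. 1998, Geometric information criterion for model selection. *Int. J. Comput. Vision* 26.

Ma, Y., Košecká, J. and Sastry, S. 2001, Optimization criteria and geometric algorithms for motion and structure estimation. *Int. J. Comput. Vision* 44(3): 219–249.

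Mei, S., Bai, Y. and Montanari, A. 2018, The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46(6A): 2747–2774.

Oliensis, J. 2005, The least-squares error for structure from infinitesimal motion. *Int. J. Comput. Vision* 61(3): 259–299.

Soatto, S. and Brockett, R. 1998, Optimal structure from motion: Local ambiguities and global estimates. *Proc. IEEE Conf. Comput. Vision Patt. Recog.*

Vapnik, V. N. and Chervonenkis, A. Ya. 1971, On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16(2): 264–280.

Vedaldi, A., Guidi, G. and Soatto, S. 2007, Moving forward in structure from motion. *Proc. IEEE Conf. Comput. Vision Patt. Recog.*
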